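# Learning Conjunctions with Arbitrary Covariate Shift, and DNF Formulae, in Time $2^{d^{2/9+o(1)}}$

Claude

*Autonomous unpublished manuscript*

We show that conjunctions on $d$ Boolean variables can be PQ-learned, reliably learned and agnostically learned, under arbitrary distributions, in time $\exp\big(d^{2/9+o(1)}\,\mathrm{polylog}(1/\epsilon)\big)$. It follows that polynomial-size DNF formulae are PAC learnable from random examples in time $2^{d^{2/9+o(1)}}$, improving the $2^{\tilde O(d^{1/3})}$ bound of Klivans and Servedio (2004). The algorithm, called *Trim-and-Expand*, uses unlabeled examples to build a small set of features whose span approximates every conjunction on the sample.

## 1 Introduction

Suppose an unknown conjunction labels training examples from a distribution $P$, and we must classify test examples from an unrelated distribution $Q$. In PQ-learning (Goldwasser et al., 2020), the learner sees unlabeled test examples and may abstain. It must rarely err under $Q$ and rarely abstain under $P$.

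Kalai and Kanade (2021) proved that PQ-learning is equivalent to reliable learning, that is, learning with one-sided noise. They identified conjunctions as the basic difficult case, because a PQ-learner for conjunctions yields a PAC learner for DNF formulae. The complexity of learning DNF has been open since Valiant (1984). To our knowledge, the best published running time for both problems is $2^{\tilde O(d^{1/3})}$.

### 1.1 Results

For a sufficiently large absolute constant $c$, put
$$\mathcal T(d,\epsilon)=\exp\Big(d^{2/9}\cdot 2^{c(\log d)^{2/3}}\cdot\log^c(2/\epsilon)\Big).$$
We learn conjunctions in time $\mathcal T(d,\epsilon)$ in the agnostic model (Theorem 1), and in the reliable and PQ models (Theorem 2). We learn $k$-term DNF in time $\mathcal T(d,1/(8k))\,\mathrm{poly}(1/\epsilon)$. The learners are improper and use no queries or distributional assumptions. We do not claim that the exponent $2/9$ is optimal.

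Two known barriers constrain any such algorithm. First, a fixed feature space that sign-represents all polynomial-size DNFs has dimension $2^{\Omega(d^{1/3})}$ (Razborov and Sherstov, 2010). Our features depend on the sample. Second, evaluating a conjunction is a set-disjointness problem, and disjointness needs $\Omega(d^{1/4})$ qubits of communication even under product distributions (Bottesch et al., 2015). So the acceptance probability of a quantum protocol cannot give our exponent. Our approximators take very large values on a few examples.

### 1.2 The Trim-and-Expand algorithm

Represent an example by the set $x$ of literals it falsifies, and a conjunction by its set $w$ of literals. We must approximate the indicator of $x\cap w=\emptyset$.

The *trim* step partitions the sample into classes in which coordinates are only weakly correlated. On such a class, any $w$ that is missed with noticeable probability has an economical cover by sets from a short, computable catalogue. Bounded polynomials detect intersections inside the large sets of this cover, and inside large clusters of $x$. What remains is an instance with $|x|\le d^{11/18+o(1)}$ and, almost always, $|x\cap w|\le d^{1/6+o(1)}$.

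The rare examples with a large remaining intersection would ruin a low-degree polynomial in $|x\cap w|$. The *expand* step uses an inclusion–exclusion expansion instead. Coordinates that are strongly correlated with those already chosen are moved into a smaller subproblem. The other terms decay factorially, as they would for independent coordinates.

### 1.3 Related work

Klivans and Servedio (2004) obtained their bound from polynomial threshold functions. The $L_1$ regression method of Kalai et al. (2008), which is also our last step, agnostically learns conjunctions in time $2^{\tilde O(\sqrt d)}$. The closest work is that of Diakonikolas et al. (2025) and Chen et al. (2026), who reduce this to $2^{\tilde O(d^{1/3})}$. The idea of simplifying disjointness under a product distribution goes back to Babai et al. (1986). Conditional superpolynomial lower bounds for DNF are given by Daniely and Shalev-Shwartz (2016) and Vardi (2026).

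Several of our tools adapt familiar ideas. Conditioning to remove correlations appears in Barak et al. (2011), and density increments combined with high moments appear in Kelley et al. (2024). Lemma 2 uses Maurey's sampling argument. Lemma 8 is a polynomial analogue of variable-time quantum search (Ambainis, 2010). The small-error polynomials in Section 5.2 follow Kahn et al. (1996) and Buhrman et al. (1999). We prove all the versions that we need.

## 2 Preliminaries and Background

### 2.1 Learning models

Let $\mathcal C$ be a class of functions $\{0,1\}^d\to\{0,1\}$. Each guarantee below must hold with probability $1-\delta$. Running times include evaluation of the hypothesis, and we suppress a factor $\mathrm{poly}(1/\delta)$.

- An **agnostic learner** receives examples from any distribution on $\{0,1\}^d\times\{0,1\}$. Its error must be at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error in $\mathcal C$.
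- A **positive reliable learner** has the same input. Its false positive rate must be at most $\epsilon$ and its false negative rate at most $\mathrm{opt}_++\epsilon$. Here $\mathrm{opt}_+$ is the least false negative rate of a concept with no false positives. **Reliable learning** asks for this both for $\mathcal C$ and for the class of complements.
- A **PQ-learner** receives examples from $P$ labeled by some $f\in\mathcal C$, and unlabeled examples from $Q$. It outputs $h$ with values in $\{0,1,\bot\}$ such that $\Pr_Q[h=1-f]\le\epsilon$ and $\Pr_P[h=\bot]\le\epsilon$.

### 2.2 Dictionaries

Let $n=2d$. For $x,w\subseteq[n]$ write $\chi_w(x)=\mathbf 1[x\cap w=\emptyset]$. We identify sets with their indicator vectors, and write $v(C)=\sum_{j\in C}v_j$ and $v^\tau=\prod_{i}v_{\tau_i}$ for a set $C$ and a tuple $\tau$. Logarithms are binary. Fix
$$L=\lceil4\log n\rceil,\qquad s=2^{\lceil(\log n)^{2/3}\rceil},\qquad r=\text{the least even integer}\ge s+\log(1/\epsilon).$$
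We write $A\lesssim B$ if $A\le r^{O(1)}B$, with an absolute constant in the exponent. A quantity is *negligible* if it is at most $n^{O(1)}2^{-r}$. For large $n$ this is less than $\epsilon$.

A *family* is a multiset with at most $2^{n^2}$ members, and probabilities refer to a uniform member. A *dictionary* is a list of Boolean functions on a family, including the constant 1. Its *cost* is the logarithm of its length. Dictionaries are always computed without knowledge of $w$, in time polynomial in the size of the family and in $2^c$, where $c$ is the stated bound on the cost. A function, which may depend on $w$, *has cost $c$* if it lies in the real span of such a dictionary. We use three rules.

- **Guessing.** Choosing among $2^b$ dictionaries according to $w$ adds $b$ to the cost, by taking their union.
- **Gluing.** Combining functions defined on $2^b$ known subfamilies adds $b$ to the cost, by extending them by zero.
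- **Multiplying.** Costs add under products. A polynomial of degree $q$ therefore multiplies the cost by at most $q$.

Suppose every nonempty family has a computable subfamily of relative size at least $2^{-b}$ with some property. Then repeated extraction partitions any family into $2^{b+O(\log n)}$ classes with that property.

### 2.3 Detectors

A *detector* for an event is a function $F$ with $0\le F\le1$ on the whole family such that, outside a negligible fraction of members, $F\ge1/2$ on the event and $F=0$ off it.

Let $Q_{q,M}$ be the Fejér polynomial of degree $q-1$, defined by
$$Q_{q,M}(M\sin^2\vartheta)=\frac{\sin^2(q\vartheta)}{q^2\sin^2\vartheta}.$$
Its roots are $M\sin^2(\pi i/q)$ for $0<i<q$. On $[0,M]$ it satisfies
$$Q_{q,M}(0)=1,\qquad 0\le Q_{q,M}(y)\le\min\Big\{1,\frac{M}{q^2y}\Big\},\qquad Q_{q,M}(y)\ge\frac12\ \text{ if } y\le \frac{M}{4q^2}.\tag{1}$$
Let $M\ge1$ and $0\le\zeta\le M$. To *amplify* $\zeta$ is to form $1-Q_{q,M}(\zeta)$ with $q=\lceil\sqrt{8M}\rceil$. The result lies in $[0,1]$, vanishes when $\zeta=0$, and is at least $1/2$ when $\zeta\ge1/4$. In particular, amplifying the sum of $k\le n^{O(1)}$ detectors gives a detector for the union of their events, using degree $O(\sqrt k)$.

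## 3 Learning Results

All the learning results follow from one approximation lemma.

**Lemma 1.** *Given a family $S$ of subsets of $[n]$ and $\epsilon\in(0,1/2)$, a randomized algorithm computes a dictionary of cost $\lesssim n^{2/9}$. With probability at least $1-\epsilon$, for every $w\subseteq[n]$ its span contains a function $F$ with $\mathbb E_{x\in S}|F(x)-\chi_w(x)|\le\epsilon$.*

The dictionary of all monomials is exact and has cost $n$. We may therefore assume that $n$ is large and $r\le n$. We first derive the theorems, and prove the lemma in Sections 4 and 5.

**Theorem 1.** *Conjunctions and disjunctions over $\{0,1\}^d$ are agnostically learnable in time $\mathcal T(d,\epsilon)$.*

*Proof.* By flipping labels, it suffices to treat conjunctions. Let $N\le2^n$ bound the length of the dictionary, and take $m=\Theta\big(N\epsilon^{-2}\log(N/\epsilon)\big)$. Draw $m$ labeled examples and $m-1$ unlabeled examples, and fix the random bits of Lemma 1. These data define the following hypothesis.

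On input $x$, add $x$ to the unlabeled examples and build the dictionary on the multiset of all $2m$ points. By linear programming, find $F$ in its span minimizing $\sum_i|F(x_i)-y_i|$ over the labeled half. Choose the threshold for $F$ with least error on that half, and apply it to $F(x)$.

The approximator of an optimal conjunction has mean error at most $2\epsilon$ on the labeled half. A uniform threshold in $[0,1]$ misclassifies $(x_i,y_i)$ with probability at most $|F(x_i)-y_i|$. Allowing for failure in Lemma 1, the expected training error is at most $\mathrm{opt}+3\epsilon$.

Our construction treats equal points alike, and the dictionary depends only on the unordered multiset. Condition on the unordered $2m$ examples, including their unseen labels. The thresholds of functions in the span form a fixed class of VC dimension at most $N+1$, and the split into halves is uniform. By Sauer's lemma and Hoeffding's inequality, the expected error on the second half is at most $\mathrm{opt}+4\epsilon$. By symmetry, this is the expected error at a fresh $x$.

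By Markov's inequality, the hypothesis has error at most $\mathrm{opt}+5\epsilon$ with probability $\Omega(\epsilon)$. Repeat $O(\epsilon^{-1}\log(1/\delta))$ times, select a hypothesis on a validation sample, and rescale $\epsilon$. ∎

**Theorem 2.** *Conjunctions are reliably learnable and PQ-learnable in time $\mathcal T(d,\epsilon)$. DNF formulae with $k$ terms are PAC learnable under every distribution in time $\mathcal T(d,1/(8k))\,\mathrm{poly}(1/\epsilon)$.*

*Proof.* For reliable learning we reweight the labels, as in Kalai et al. (2012). Let $\eta=\epsilon/2$. Keep every negative example, keep each positive example with probability $\eta$, and run Theorem 1 with accuracy $\eta^2$. The output satisfies
$$\mathrm{false}^+(h)+\eta\,\mathrm{false}^-(h)\le\eta\,\mathrm{opt}_++\eta^2,$$
which gives both required bounds. The same argument applies to disjunctions.

Theorem 1 of Kalai and Kanade (2021) builds a PQ-learner from $\mathrm{poly}(1/\epsilon)$ calls to possibly improper reliable learners, with accuracy $\mathrm{poly}(\epsilon)$ and polynomial overhead. This gives the PQ-learner.

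Finally, suppose a $k$-term DNF is true with probability $p$. The constant 1 has error $1-p$, and some term has error at most $p(1-1/k)$. One of these is at most $1/2-1/(4k)$. So Theorem 1 with accuracy $1/(8k)$ is a weak learner with advantage $1/(8k)$ under every distribution. Boosting (Schapire, 1990) gives error $\epsilon$ with overhead $\mathrm{poly}(k,1/\epsilon)$. ∎

## 4 Structural Results

### 4.1 Regular classes

The next lemma turns a large moment tensor into a linear test that many members fail. Its proof is in Appendix A. Put $\gamma=1/(3s^4)$.

**Lemma 2.** *Let $1\le k\le r$. Suppose each member of a family has a vector $\psi$ of dimension at most $n$ with $\|\psi\|_1\le L$, and $\|\mathbb E\,\psi^{\otimes k}\|_1>(3\gamma)^k$. Then one can find a sign vector $g$ with $\Pr[\langle g,\psi\rangle>\gamma]\ge2^{-r^{O(1)}}$, in time polynomial in the input size and $2^{r^{O(1)}}$.*

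Let $U\subseteq[n]$ have size $u\ge1$, and consider a family of vectors in $\{0,\frac1n,\frac2n,\dots,1\}^U$. We give the family weights $a\in[1,2n^3]^U$, and we give each member $x$ a list $\mathcal L(x)$ of *deleted* subsets of $U$. Let $x^\circ$ be $x$ with all coordinates in deleted sets replaced by zero. Define
$$\varphi_j=a_jx^\circ_j,\qquad \omega_\tau=\prod_i(1+\varphi_{\tau_i}),\qquad v_\tau(j)=\frac{\mathbb E[\omega_\tau\varphi_j]}{\mathbb E[\omega_\tau]}\le a_j .$$
One should think of $1/a_j$ as the frequency of coordinate $j$. Then $v_\tau(j)$ measures how much the coordinates in $\tau$ raise that frequency.

For a tuple $\tau$ of length less than $r$ and a power of two $4\le t\le2n^3$, call
$$C(\tau,t)=\{j:v_\tau(j)\ge t\}$$
a *level set of height $t$*. The *live* coordinates are $U_0=\{j:a_j<n^3\}$.

**Lemma 3.** *Let $1\le K\le n$, and let $\pi(C)\in(0,\infty]$ be a given price depending only on $|C|$. Any such family can be partitioned into $2^{Kr^{O(1)}}$ classes, in time polynomial in that number and the size of the family. Each class has its own weights and a catalogue of $2^{r^{O(1)}}$ sets. Each list consists of at most $n$ catalogue sets. In each class:*

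*(R1) Every member satisfies $\varphi(U)+\sum_{C\in\mathcal L(x)}\pi(C)\le u(L-1)$, and $x^\circ$ vanishes outside $U_0$.*

*(R2) Every level set $C=C(\tau,t)$ satisfies $t|C|\le v_\tau(C)\le\min\{2u/K+2,\ \pi(C)+1\}$.*

*(R3) For $k\in\{1,r\}$, we have $\sum_{\tau\in U_0^k}\big|\mathbb E\prod_i(\varphi_{\tau_i}-1)\big|\le(u/s^4)^k$.*

*Proof.* It suffices to find one class of relative size $2^{-Kr^{O(1)}}$. Start with all $a_j=1$ and empty lists. Give each member the energy
$$e(x)=\varphi(U)+\sum_{C\in\mathcal L(x)}\pi(C)-\sum_{j\in U}\ln a_j .$$
It starts at most $u$ and will never increase. Since $a_j\le2n^3$, the inequality in (R1) always holds, and the energy of a member drops by at most $uL$ in total. A nonzero entry of $x^\circ$ outside $U_0$ would give $\varphi_j\ge n^2>uL$. This proves (R1).

Let $\ell=2rL$. Apply the following moves while any is available, recomputing the level sets after each one.

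1. Suppose a level set $C$ has $\Pr[\varphi(C)>2|C|+u/K]\ge2^{-\ell}$. Keep only these members, and halve $a$ on $C$. Their energy changes by $-\varphi(C)/2+|C|\ln2\le-u/(2K)$.

2. Suppose (R3) fails. Apply Lemma 2 to $\psi=((\varphi_j-1)/u)_{j\in U_0}$. Keep the members with $\langle g,\psi\rangle>\gamma$, and multiply each live $a_j$ by $1-\gamma g_j/2$. As $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, their energy changes by at most
$$-\frac\gamma2\sum_{j\in U_0}g_j(\varphi_j-1)+\frac{\gamma^2u}4\le-\frac{\gamma^2u}4 .$$

3. Suppose a level set $C$ has $\Pr[\varphi(C)>\pi(C)]\ge2^{-\ell}$. Add $C$ to the catalogue and to the list of each such member. Their energy decreases, and no member is discarded.

After a move, raise any weight below 1 to 1. This cannot increase the energy, because $x^\circ_j\le1$. Only live weights ever increase, so $a_j\le2n^3$ is preserved.

Move 1 occurs at most $2KL$ times and Move 2 at most $4L/\gamma^2$ times. The final class therefore has the required size. Each Move 3 shrinks the support of a $2^{-\ell}$ fraction of the members, so at most $n2^\ell$ of them occur consecutively. This bounds the catalogue and the running time. A list has length at most $n$, since each deletion shrinks the support.

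At termination (R3) holds. For (R2), note that $1\le\omega_\tau\le2^{rL}$ and $\varphi(C)\le uL$. An event of probability less than $2^{-\ell}$ thus contributes at most 1 to $v_\tau(C)$. Hence
$$v_\tau(C)\le\min\{2|C|+u/K,\ \pi(C)\}+1.$$
Together with $v_\tau(C)\ge t|C|\ge4|C|$, this gives (R2). ∎

We call these classes *regular*.

**Lemma 4.** *In a regular class, every $w\subseteq U$ satisfies*
$$\Pr\Big[\varphi(w)>2\max_{|\tau|<r}\sum_{j\in w}(1+v_\tau(j))\Big]\le2^{-r}.$$

*Proof.* We have $\mathbb E\,\varphi(w)^r\le\sum_{\tau\in w^r}\mathbb E\,\omega_\tau$ and $\mathbb E\,\omega_{\tau j}=(1+v_\tau(j))\,\mathbb E\,\omega_\tau$. Sum over the last index repeatedly and apply Markov's inequality. ∎

### 4.2 Covering the target

Define $\theta\in(0,1)$ by $s^{2\theta}=20$, and put $\Lambda=n^\theta L^2=2^{O((\log n)^{1/3})}$.

**Lemma 5.** *For a regular class of sets, one can compute $2^{r^{O(1)}}$ subsets of $U$, called thin sets, each of size at most $u/s^2$, with the following property. Give thin sets height 1. If $w\subseteq U$ and $\Pr[x^\circ\cap w=\emptyset]\ge2^{-r}$, then $w\cap U_0$ is covered by at most $n$ nonempty thin sets and level sets whose heights satisfy $\sum_i1/t_i\le\Lambda$.*

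*Proof.* For $\tau\in U_0^r$ let $M_\tau=\mathbb E\prod_i(\varphi_{\tau_i}-1)$. For a tuple $\tau$ over $U_0$ of length $k\le r$, define
$$m_\tau=u^{k-r}\sum_{\sigma\in U_0^{r-k}}|M_{\tau\sigma}|.$$
For $k<r$ let $f_\tau(j)=m_{\tau j}/m_\tau$, with $0/0=0$. Then $\sum_jf_\tau(j)\le u$. The thin sets are $\{j\in U_0:f_\tau(j)\ge s^2\}$.

Let $y$ be any nonempty subset of $w\cap U_0$. When $x^\circ$ misses $w$, we have $\sum_{j\in y}(\varphi_j-1)=-|y|$. Since $r$ is even,
$$\sum_{\tau\in y^r}|M_\tau|\ \ge\ \mathbb E\Big(\sum_{j\in y}(\varphi_j-1)\Big)^r\ \ge\ (|y|/2)^r.\tag{2}$$
We have two bounds on each term. The first follows from (R3), and the second from $|M_\tau|\le\mathbb E\,\omega_\tau$:
$$|M_\tau|\le s^{-4r}\prod_i f_{\tau_{<i}}(\tau_i),\qquad |M_\tau|\le\prod_i\big(1+v_{\tau_{<i}}(\tau_i)\big).$$
Take their geometric mean with weights $\theta$ and $1-\theta$, insert it in (2), and sum one index at a time. Some tuple $\tau$ of length less than $r$ must satisfy
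$$\sum_{j\in y}f_\tau(j)^\theta(1+v_\tau(j))^{1-\theta}\ \ge\ s^{4\theta}|y|/2=200|y|.$$
A coordinate with $f_\tau(j)<s^2$ and $v_\tau(j)<4$ contributes at most 100. For the others we use $f_\tau(j)\le n$, and obtain
$$5\,|y\cap\{f_\tau\ge s^2\}|+\sum_t3t\,|y\cap C(\tau,t)|\ \ge\ 100\,n^{-\theta}|y|.$$
There are at most $L$ terms on the left. So some thin set or level set, of height $t$, contains at least a $1/(tn^\theta L)$ fraction of $y$.

Start with $y=w\cap U_0$ and remove such sets greedily. The successive fractions removed sum to at most $1+\frac12+\dots+\frac1n\le L$. Hence $\sum_i1/t_i\le n^\theta L^2$. ∎

## 5 Approximation Results

### 5.1 Bounded approximations

**Lemma 6.** *On any family of subsets of a universe of size $u\ge 1$, the event $x\cap w\ne\emptyset$ has a detector of cost $\lesssim u^{1/4}$.*

*Proof.* We construct an integer-valued function $\zeta$ of cost $\lesssim1$, with $0\le\zeta\lesssim\sqrt u$, that is positive exactly on the event, apart from a negligible fraction of members. Amplifying $\zeta$ proves the lemma.

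The construction is recursive. If $u<s$, take $\zeta=|x\cap w|$. Otherwise apply Lemma 3 with $K=s$, and with price $\sqrt{u|C|}$ for $|C|\le u/s$ and $\infty$ for larger sets. By (R2), every level set has size at most $u/s$, and one of height $t$ has $\sqrt{|C|}\le2\sqrt u/t$.

Consider one class. If $\Pr[x^\circ\cap w=\emptyset]<2^{-r}$, take $\zeta=1$. Otherwise make a recursive call with universe $C$:

- for each catalogue set $C$, on the members that deleted $C$;
- for each set $C$ in the cover from Lemma 5, on the whole class.

Each call uses the sets $x\cap C$ and $w\cap C$. Let $\zeta$ be the sum of the results. Every element of $x\cap w$ lies in the universe of a call involving $x$.

For each $x$, these universes have size at most $u/s$. By (R1) and Lemma 5, they satisfy
$$\sum_C\sqrt{|C|}\le L\sqrt u+2\Lambda\sqrt u\le3\Lambda\sqrt u.$$
The depth is at most $\Delta=\lceil\log n/\log s\rceil$, and $(3\Lambda)^\Delta=s^{O(1)}$. Thus $\zeta\le s(3\Lambda)^\Delta\sqrt u\lesssim\sqrt u$. The same estimate shows that each $x$ takes part in at most $n$ calls. A choice $\zeta=1$ is wrong on less than a $2^{-r}$ fraction of its class, so the total error is negligible.

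Over all $w$, each call has $2^{r^{O(1)}}$ possible subcalls. The dictionary consists of the indicators of all families and classes that can arise, and their products with single coordinates. Its cost is $\lesssim1$. ∎

In the next two lemmas, lists are drawn from a known catalogue of $2^{r^{O(1)}}$ sets. The *event of a list* is that $x\cap w$ meets some set in the list.

**Lemma 7.** *Let $T\ge1$. Suppose a list of at most $2n$ sets is either determined by $w$ or is a known function of $x$. If it always satisfies $\sum|C|^{1/3}\lesssim T^2$ and $\sum|C|\lesssim T^4$, then its event has a detector of cost $\lesssim T$.*

*Proof.* It suffices to treat the sets with $D\le|C|<2D$, for each power of two $D$. Their number is at most a fixed integer $\beta\lesssim\min\{T^2/D^{1/3},\,T^4/D\}$, and we may assume $1\le\beta\le2n$. Divide them into at most $2\beta/k$ groups of at most $k=\min\{\beta,\lceil D^{1/3}\rceil\}$ sets.

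The union of a group has size at most $2kD$, and it has $2^{kr^{O(1)}}$ possible values. If the list is determined by $w$, guess this union. If it depends on $x$, partition the family by its value and glue. In either case, Lemma 6 gives a detector for the group of cost $\lesssim k+(kD)^{1/4}$. Amplifying the sum over groups costs
$$\lesssim\sqrt{\beta/k}\,\big(k+(kD)^{1/4}\big).$$
If $k=\lceil D^{1/3}\rceil$, this is $\lesssim\sqrt{\beta D^{1/3}}\lesssim T$. Otherwise $k=\beta\le D^{1/3}$, so $\beta^2\lesssim T^2$ and $(\beta D)^{1/4}\lesssim T$. ∎

**Lemma 8.** *Suppose each $x$ has a known list of at most $\beta\le n$ sets, and let $Y\ge1$. For every $w$ such that $\sum_{C\text{ in the list of }x}|w\cap C|\le Y$ outside a negligible fraction of members, the event of the list has a detector of cost $\lesssim\sqrt\beta+\sqrt Y$.*

*Proof.* Let $C_i(x)$ be the $i$th listed set. The functions $\mathbf 1[C_i(x)=C]$ and their products with single coordinates form a dictionary of cost $\lesssim1$. Fix a power of two $h\le\min\{Y,n\}$. The following functions lie in its span:
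$$I_i=\mathbf 1\big[h\le|w\cap C_i(x)|<2h\big],\qquad z_i=I_i\,|x\cap w\cap C_i(x)|,\qquad N=\sum_iI_i .$$
Amplify $z_i\le2h$ to obtain $F_i$, of degree $O(\sqrt h)$. Then $\sum_iF_i\le N\le\beta$. Put $N_0=Y/h$, $q=\max\{1,\lfloor\sqrt{\beta/(4N_0)}\rfloor\}$, and
$$\zeta=Q_{q,\beta}(N)\sum_iF_i .$$
By (1), $0\le\zeta\le16N_0$ everywhere. If all $z_i$ vanish, then $\zeta=0$. If $N\le N_0$ and some $z_i>0$, then $\zeta\ge1/4$. Amplifying $\zeta$ therefore detects the event that some $z_i>0$. The total degree is
$$O\Big(\sqrt{N_0}\,\big(\sqrt h+\sqrt{\beta/N_0}\big)\Big)=O(\sqrt Y+\sqrt\beta).$$
Finally, combine the $O(\log n)$ values of $h$. ∎

### 5.2 Unbounded approximations

For $0<\alpha<1$, let $\mathcal P(\alpha)$ be the following statement.

> For all integers $m\ge1$ and $R\ge r$, every family of sets of size at most $m$ has a dictionary of cost $\lesssim m^\alpha R^{1-\alpha}+R$ whose span approximates every $\chi_w$ with mean absolute error at most $2^{-R}$.

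We may always assume $R<m\le n$, since for $m\le R$ exact interpolation suffices. The statement $\mathcal P(1/2)$ holds. Indeed, with $z=|x\cap w|$ and $q=\lceil\sqrt{2m/R}\rceil$, the polynomial $Q_{q,m}(z)^{RL}\prod_{i=1}^R(1-z/i)$ has pointwise error at most $2^{-R}$, by (1).

**Lemma 9.** *Assume $\mathcal P(\alpha)$. Let $r\le R\le Z\le n^2$ be integers and let $K\ge1$. Every family of sets of size at most $m$ has a dictionary of cost*
$$\lesssim K+\sqrt{ZR}+(mR/K)^\alpha(ZR)^{(1-\alpha)/2}$$
*whose span approximates every $\chi_w$ with mean absolute error at most $2^{1-R}+n\Pr[\,|x\cap w|>Z\,]$.*

*Proof.* We write $\chi_w$ as a combination of exponentials in $z=|x\cap w|$, partition the family, and then expand each exponential.

*Exponentials.* Let $\lambda=1-1/Z$ and $q=\lceil2\sqrt{Z/R}\rceil$, and define
$$W(y)=Q_{q,1}(1-y)^{RL}\prod_{i=1}^R\frac{y-\lambda^i}{1-\lambda^i}.$$
Its degree $D$ satisfies $R\le D\lesssim\sqrt{ZR}$. We have $W(1)=1$, and $W(\lambda^z)=0$ for $1\le z\le R$. For $z>R$ we have $1-\lambda^z\ge R/(2Z)$, so (1) gives $|W(\lambda^z)|\le2^{-RL}Z^R\le2^{-R}$. All roots of $W$ lie in $[0,1-1/(3Z)]$. Its coefficients therefore have absolute sum at most $(6Z)^D\le2^{LD}$.

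It thus suffices to approximate each function $\lambda^{kz}=(1-\rho)^z$, for $0\le k\le D$, with mean error $2^{-R-LD}$. Here $\rho=1-\lambda^k\le D/Z$. Put
$$R'=100LD,\qquad \ell=LR',\qquad B=mR'/K.$$

*The partition.* In a family $A$, let $p_j=\Pr[j\in x]$ and $p_\tau=\Pr[\tau\subseteq x]$, and define
$$\Gamma(\tau)=\{j:p_{\tau j}>4p_\tau p_j\}.$$
We partition the family into $2^{Kr^{O(1)}}$ classes in each of which
$$\Pr\big[\tau\subseteq x,\ |x\cap\Gamma(\tau)|>3B\big]<2^{-\ell}\qquad\text{whenever }|\tau|<R'.\tag{3}$$

Let $H(A)=-\sum_jp_j\ln p_j$, which lies in $[0,m\ln n+1]$, and let $\Psi(A)=\ln|A|-(\ell+1)H(A)/B$. For a subfamily $A'$ with marginals $p'$, put
$$\mathrm{Div}(A')=\sum_j\big(p'_j\ln(p'_j/p_j)-p'_j+p_j\big).$$
Each summand is at least $\max\{0,\ p'_j\ln2-p_j\}$. The *tests* are the events $\tau\subseteq x$ and the events in (3), for $|\tau|<R'$.

Suppose a test $A'$ has probability $\eta\ge2^{-\ell}$ and $\mathrm{Div}(A')>B$. Splitting $A$ into $A'$ and $A\setminus A'$ lowers the average of $H$ by at least $\eta B$. It lowers the average of the logarithm of the size by at most $\eta\ln(e/\eta)\le\eta(\ell+1)$. So one of the two parts has $\Psi$ at least as large as before. Pass to that part and repeat. The process ends at a subfamily of relative size $2^{-Kr^{O(1)}}$ in which every test of probability at least $2^{-\ell}$ has $\mathrm{Div}\le B$.

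Suppose (3) fails there. The test $\tau\subseteq x$ gives $(4\ln2-1)\,p(\Gamma(\tau))\le B$, so $p(\Gamma(\tau))\le B$. The test in (3) then has $\mathrm{Div}\ge3B\ln2-B>B$, a contradiction. Repeated extraction gives the partition.

On a class with $p(w)>Z+1$, we have $\Pr[z>Z]\ge1/n$, and we use the approximator 0. This accounts for the second error term. From now on, fix a class with $p(w)\le Z+1$, so that $\rho\,p(w)\le2D$.

*The expansion.* Write $E(V)=\prod_{j\in V}(1-\rho x_j)$. We build a tree of tuples, starting from $V_\emptyset=w$. The children of $\tau$ are the tuples $\tau j$ with $j\in V_\tau\setminus\Gamma(\tau)$, and
$$V_{\tau j}=(V_\tau\cap\Gamma(\tau))\cup\{i\in V_\tau\setminus\Gamma(\tau):i<j\}.$$
Telescoping the product gives
$$E(V_\tau)=E(V_\tau\cap\Gamma(\tau))-\sum_{j\in V_\tau\setminus\Gamma(\tau)}\rho x_jE(V_{\tau j}).$$
Iterating, with all sums over nodes of the tree, we obtain
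$$(1-\rho)^z=\sum_{|\tau|<R'}(-\rho)^{|\tau|}x^\tau E(V_\tau\cap\Gamma(\tau))+\sum_{|\tau|=R'}(-\rho)^{R'}x^\tau E(V_\tau).\tag{4}$$

The sum of $p_{j_1}\cdots p_{j_k}$ over all paths of length $k$ below $\tau$ is at most $p(V_\tau)^k/k!$. This follows by induction, because $\sum_jp_j\,p(V_{\tau j})^{k-1}$ is at most $\int_0^{p(V_\tau)}y^{k-1}dy$. Along every edge of the tree, $p_{\tau j}\le4p_\tau p_j$. Hence
$$\sum_{|\tau|=k}\rho^kp_\tau\le\frac{(8D)^k}{k!}.\tag{5}$$
In particular, the last sum in (4) has mean absolute value at most $2^{-R'}$. We drop it.

*The remaining terms.* Draw $10n4^{R'}$ random sets $\Omega\subseteq[n]$, each containing every element independently with probability $\rho$. By the Chernoff and Hoeffding bounds, with probability at least $1-2^{-2n}$ the following hold for every $y\subseteq[n]$:

- the fraction of these sets missing $y$ is within $2^{-R'}$ of $(1-\rho)^{|y|}$;
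- the fraction with $|y\cap\Omega|>6\rho|y|+R'$ is at most $2^{1-R'}$.

These draws are the only randomness in Lemma 1. We reuse them whenever the same pair $(\rho,R')$ occurs. Only $n^{O(1)}$ pairs occur, so all draws succeed with probability at least $1-2^{-n}\ge1-\epsilon$. All our statements are conditional on this event.

Let $m'=\lceil18BD/Z\rceil+R'\lesssim mR/K+D$. For each tuple $\tau$ of length less than $R'$ and each $\Omega$, take the members $x\supseteq\tau$ with $|x\cap\Gamma(\tau)\cap\Omega|\le m'$. Apply $\mathcal P(\alpha)$, with precision $R'$, to their sets $x\cap\Gamma(\tau)\cap\Omega$. These dictionaries do not depend on $w$.

Take the approximator for the target $V_\tau$, extend it by zero, and average over $\Omega$. By (3) and the two properties above, the result approximates $x^\tau E(V_\tau\cap\Gamma(\tau))$ with mean error at most $4\cdot2^{-R'}p_\tau+2^{-\ell}$. By (5), the total error in (4) is at most
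$$2^{-R'}+4e^{8D}2^{-R'}+n^{R'}2^{-\ell}\le2^{-R-LD}.$$

Gluing over the classes costs $\lesssim K$, and taking the union over $\rho,\tau,\Omega$ costs $\lesssim D$. Each use of $\mathcal P(\alpha)$ costs $\lesssim(mR/K)^\alpha D^{1-\alpha}+D$. This gives the stated bound. ∎

**Lemma 10.** *$\mathcal P(3/7)$ holds.*

*Proof.* Let $K=\lceil m^{3/7}R^{4/7}\rceil$ and $Z=\lceil2mR/K\rceil$. Write each $x$ as a sorted list, padded with blanks to length $m$. For each $I\in[m]^K$, partition the family by the entries in positions $I$. If one of these entries belongs to $w$, then $\chi_w=0$ on the class, and we use the approximator 0. On the other classes use Lemma 9, with $\alpha=1/2$ and precision $R+2$.

Average the resulting functions over $I$. If $|x\cap w|>Z$, a random $I$ reveals no element of $w$ with probability at most $e^{-KZ/m}\le e^{-2R}$. So the mean error is at most $2^{-R-1}+ne^{-2R}\le2^{-R}$. The cost is $\lesssim K+Z^{3/4}R^{1/4}\lesssim m^{3/7}R^{4/7}$. ∎

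### 5.3 Proof of Lemma 1

Let $G$ be the least power of 4 with $G^9\ge n$. We aim for cost $\lesssim G^2$.

The trim step proceeds in rounds. A round starts with a subfamily and a universe $U$ of size $u$, initially $S$ and $[n]$. Within the round, $x$ and $w$ denote their restrictions to $U$. Each element of $x\cap w$ will be covered by a detector, placed in a residual instance, or passed to a universe $U'$ of size at most $u/s$. A round has three nested partitions, all obtained from Lemma 3 with $K=G^2$. By (R2), every level set in each of them satisfies
$$t|C|\le v_\tau(C)\le4G^7.\tag{6}$$

**Step 1: make the target small.** Apply Lemma 3 with infinite prices, and consider one class. If $\Pr[x\cap w=\emptyset]<2^{-r}$, the constant 1 is a detector for $x\cap w\ne\emptyset$, and we put $w_1=\emptyset$. Otherwise take the cover from Lemma 5. Put its thin sets into $U'$, and let $w_1$ be the part of $w$ in its level sets. By (6),
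$$|w_1|\le4G^7\Lambda.$$

**Step 2: delete clusters and cover the target.** Within each class, apply Lemma 3 again, with
$$\pi(C)=\begin{cases}G^5+G^3|C|,&|C|\le G^3,\\ G^5|C|^{1/3},&G^3<|C|\le G^6,\\ \infty,&\text{otherwise.}\end{cases}$$
Call a deleted set *small* if $|C|\le G^3$ and *large* otherwise. By (R1), the large deleted sets of any member satisfy $\sum|C|^{1/3}\le G^4L$, and hence $\sum|C|\le G^8L$. Lemma 7 gives a detector for their event, of cost $\lesssim G^2$. Small deleted sets are handled in Step 3.

We next treat $x^\circ\cap w_1$. If it is empty with probability less than $2^{-r}$, use the constant detector 1 and put $w_2=\emptyset$. Otherwise cover the live part of $w_1$ by Lemma 5, and put the thin sets into $U'$.

By (R2) and (6), every level set satisfies $t|C|^{2/3}\le4G^5$, in each of the three ranges of $\pi$. If $t\ge4G^3$, then $|C|\le G^3$, and (R2) gives $v_\tau(C)\le G^5+1+v_\tau(C)/4$. Thus
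$$t|C|\le v_\tau(C)\le2G^5\qquad\text{for }t\ge4G^3.\tag{7}$$
It follows that
$$t|C|^{1/3}\le4G^4\qquad\text{for }t\le G^{7/2}.\tag{8}$$
For $t<4G^3$, write the left side as $(t\cdot t|C|^{2/3})^{1/2}$. For larger $t$, write it as $t^{2/3}(t|C|)^{1/3}$ and use (7).

Form a list of the level sets in the cover that have height at most $G^{7/2}$. Let $w_2$ be the part of $w_1$ in the higher level sets of the cover. By (7), $|w_2|\le2G^5\Lambda$. Every $j\in w_2$ has $a_j>G^{7/2}$.

While $w_2\ne\emptyset$ and some level set $C$ of height $t\le G^{7/2}$ has $t|w_2\cap C|\ge|w_2|$, append $C$ to the list and remove it from $w_2$. As in Lemma 5, this adds at most $L$ to $\sum1/t$. By (6) and (8), the list satisfies $\sum|C|\lesssim G^7$ and $\sum|C|^{1/3}\lesssim G^4$. Lemma 7 gives a detector for its event, of cost $\lesssim G^2$.

For the final $w_2$ and every $\tau$ of length less than $r$, the stopping rule and (7) give
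$$\sum_{j\in w_2}(1+v_\tau(j))\le5|w_2|+\sum_{t\le G^{7/2}}2t\,|w_2\cap C(\tau,t)|+v_\tau\big(C(\tau,2G^{7/2})\big)=O(L\Lambda G^5).$$
Let $x^\ast=\{j\in x^\circ:a_j>G^{7/2}\}$, so that $x^\circ\cap w_2=x^\ast\cap w_2$. By (R1) and Lemma 4,
$$|x^\ast|\le LG^{11/2}\ \text{ always},\qquad |x^\ast\cap w_2|=O(L\Lambda G^{3/2})\ \text{ with probability at least }1-2^{-r}.\tag{9}$$

**Step 3: the small deleted sets.** By (R1), each member has at most $G^4L$ small deleted sets, of total size at most $uL/G^3$. Let $\hat x_j$ be the number of them containing $j$, divided by $n$. Within each class of Step 2, apply Lemma 3 to the vectors $\hat x$, with infinite prices. Write $\hat a$ and $\hat\varphi$ for the resulting weights and weighted vectors, and put
$$X=\{j\in U:\hat a_j<nG^3/(s^2L)\}.$$
These coordinates are live, and $\hat\varphi(X)\le u/s^2$ for every member. By (R3) with $k=1$, we have $|X|\le2u/s^2$. Put $X$ into $U'$.

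For every member,
$$\sum_{C\in\mathcal L(x)\text{ small}}|(w_1\setminus X)\cap C|=n\,\hat x(w_1\setminus X)\le\frac{s^2L}{G^3}\,\hat\varphi(w_1).$$
By Lemma 4 and (6), $\hat\varphi(w_1)\le2(5|w_1|+4G^7)\lesssim G^7$ outside a $2^{-r}$ fraction of the class. The displayed sum is then $\lesssim G^4$. Lemma 8, applied to the target $w_1\setminus X$, gives a detector of cost $\lesssim G^2$.

**Combining the rounds.** We have $|U'|\le(2\Lambda+2)u/s^2\le u/s$. Start the next round on each class of Step 3, with universe $U'$. After at most $\Delta+1$ rounds the universe is empty.

Given the subfamily and $U$, the three partitions do not depend on $w$. The universe $U'$ depends on $w$ only through at most $2\Lambda$ thin sets. We can therefore enumerate all possible sequences of classes and universes without knowing $w$. There are $2^{G^2r^{O(1)}}$ of them. For a fixed $w$, the classes used at any given step partition the members that reach that step.

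Fix a final class, with universes $U_1\supseteq U_2\supseteq\cdots$. Using a superscript for the round, define
$$x'=\bigcup_i\big(x^{\ast(i)}\setminus U_{i+1}\big),\qquad w'=\bigcup_i\big(w_2^{(i)}\setminus U_{i+1}\big).$$
The set $x'$ is known once the sequence is fixed. The $i$th terms of both unions lie in $U_i\setminus U_{i+1}$, so different rounds do not interact.

Let $F_1,\dots,F_b$ be the $O(\Delta)$ detectors constructed along the sequence. Each of their events implies $x\cap w\ne\emptyset$, and so does $x'\cap w'\ne\emptyset$.

Conversely, let $j\in x\cap w$, and consider the round in which $j\in U\setminus U'$. Unless Step 1 used the constant detector, $j\in w_1\setminus X$. If $j$ was deleted in Step 2, it is covered by the detector for large or for small deleted sets. Otherwise it is covered by the constant detector of Step 2, or by the list of level sets, or it lies in $x'\cap w'$. Hence $x\cap w\neq\emptyset$ exactly when one of the detected events occurs or $x'\cap w'\ne\emptyset$.

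**The expand step.** By (9), we have $|x'|\le m:=rG^{11/2}$ always, and $|x'\cap w'|\le Z:=rG^{3/2}$ outside a negligible fraction of $S$. On each final class, apply Lemma 9 to the sets $x'$, with $R=r$, $K=G^2$ and, by Lemma 10, $\alpha=3/7$. The cost is
$$\lesssim G^2+G^{3/4}+(G^{7/2})^{3/7}(G^{3/2})^{2/7}=G^2+G^{3/4}+G^{27/14}\lesssim G^2 .$$
The resulting functions $F'$ approximate $\chi_{w'}(x')$ with negligible mean error over $S$. On each final class, set
$$F=F'\cdot\prod_{i=1}^b(1-F_i)^r .$$
The product lies in $[0,1]$ everywhere, so it does not enlarge the error of $F'$. Outside a negligible fraction of $S$, it is within $2^{-r}$ of the indicator that no detected event occurs. Thus $\mathbb E_S|F-\chi_w|$ is negligible, and hence at most $\epsilon$. By the three rules of Section 2.2, $F$ has cost $\lesssim G^2\lesssim n^{2/9}$. ∎

## A Proof from Section 4

*Proof of Lemma 2.* Put $\eta=(\gamma/L)^k/4$ and $h=\lceil2L^2\gamma^{-2}\ln(2/\eta)\rceil\lesssim1$. Given a member, draw the vector $L\,\mathrm{sign}(\psi_j)e_j$ with probability $|\psi_j|/L$, and the zero vector with the remaining probability. Let $\hat\psi$ be the average of $h$ independent draws. It has mean $\psi$, has $\ell_1$ norm at most $L$, and takes at most $(2n+1)^h$ values over the whole family. For any fixed sign vector $g$, Hoeffding's inequality gives
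$$\Pr\big[\,|\langle g,\hat\psi-\psi\rangle|>\gamma\ \big|\ \psi\,\big]\le\eta.$$

Let $\hat\psi_1,\dots,\hat\psi_k$ be conditionally independent copies. For a possible value $y$ of $(\hat\psi_1,\dots,\hat\psi_i)$, let $\mathbf 1_y$ be its indicator, and put
$$b_i=\sum_y\ \sum_{|\tau|=k-i}\big|\mathbb E[\mathbf 1_y\psi^\tau]\big|.$$
Then $b_0=\|\mathbb E\,\psi^{\otimes k}\|_1$ and $b_k=1$. For $i<k$ and $|\tau|=k-i-1$, let $g_{y,\tau}$ be the vector of signs of $\mathbb E[\mathbf 1_y\psi^\tau\psi]$, with $\mathrm{sign}(0)=1$. There are $2^{r^{O(1)}}$ such vectors, and all can be computed exactly within the stated time.

Suppose at most an $\eta$ fraction of members have $|\langle g,\psi\rangle|>\gamma$ for some vector $g$ in this list. By conditional independence,
$$b_i=\sum_{y,\tau}\mathbb E\big[\mathbf 1_y\,\psi^\tau\,\langle g_{y,\tau},\hat\psi_{i+1}\rangle\big].$$
Split each expectation according to the value of $\hat\psi_{i+1}$. The values with $|\langle g_{y,\tau},\hat\psi_{i+1}\rangle|\le2\gamma$ contribute at most $2\gamma b_{i+1}$ in total.

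Any other value requires either an exceptional member or a sampling deviation larger than $\gamma$. The inner product is always at most $L$ in absolute value, and $\sum_\tau|\psi^\tau|\le L^{k-1}$. These values therefore contribute at most $2\eta L^k=\gamma^k/2$.

Hence $b_i\le2\gamma b_{i+1}+\gamma^k/2$ for all $i<k$. This gives $b_0\le(2\gamma)^k+\gamma^k\le(3\gamma)^k$, contrary to the hypothesis. So more than an $\eta$ fraction of members are exceptional. By averaging, some listed vector or its negative satisfies $\Pr[\langle g,\psi\rangle>\gamma]\ge2^{-r^{O(1)}}$. ∎
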